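# A Short Proof of the Asymptotic Normality of Posterior Distributions for Exponential Families of Increasing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosal (2000) proved that the posterior distribution in an exponential family of dimension $p\to\infty$ is asymptotically normal in total variation. The proof assumes growth conditions on the moments and the prior, and that the sample size $n$ satisfies $\log n=O(\log p)$. We obtain this theorem by integrating one pointwise inequality. The argument uses Taylor's formula, convexity and a Gaussian integral. It needs neither the maximum likelihood estimate nor any large deviation or functional inequality. We also show that the assumption $\log n=O(\log p)$ cannot simply be deleted, and that a local upper bound on the prior density can take its place.

*AMS subject classifications:* 62F15, 62E20.

*Key words and phrases:* Bernstein–von Mises theorem, convexity, exponential family, increasing dimension.

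## 1. INTRODUCTION

In a regular model of fixed dimension, the posterior distribution is nearly normal in large samples. When the dimension $p$ grows with the sample size $n$, the errors in this approximation must be followed as functions of $p$. For exponential families, Portnoy [10] carried out such an analysis for the maximum likelihood estimate (MLE), and Ghosal [5, Theorem 2.3] did so for the posterior. Ghosal's proof rests on a consistency theorem for the MLE and on five lemmas, one of which uses large deviations of the chi-square distribution.

Several related theorems have been proved since, under different hypotheses. Belloni and Chernozhukov [1] removed logarithmic factors for priors whose density is at most $e^{O(p)}$ times its value at the true parameter. They keep the scheme of [5] and bound the tails by an inequality of Lovász and Vempala [9] for log-concave densities. Spokoiny [11] treated general models by bracketing the log-likelihood, and Fischer *et al.* [4] used Stein's method. Katsevich [8], building on Kasprzak *et al.* [7], obtained a better dependence on the dimension than the one considered here. That proof passes through the Laplace approximation at the mode and a logarithmic Sobolev inequality. Brunel [3] gave an elementary proof by convexity for fixed dimension and log-concave priors.

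Our proof rescales the posterior density to a function $q$ that agrees with the approximating normal density $\varphi$ at the true parameter. In local coordinates $u$, we show that
$$|q-\varphi|\le (e^{\kappa+\lambda\|u\|^2}-1)\,\varphi+(\text{a small multiple of the prior density})$$
on the whole space, where $\kappa$ and $p\lambda$ are small. The first term accounts at once for the Taylor remainder, the variation of the prior and the tail of the normal distribution, and its integral has a closed form. This inequality takes the place of the theorem on the MLE and of Lemmas 2.2–2.5 in [5]. It also gives the theorem of [1] without the Lovász–Vempala inequality.

The simplification lies in this single inequality; its ingredients are not new. The Taylor estimate, which we prove again, comes from [10] and [5]. A Gaussian integral with enlarged variance, the use of the total prior mass and the final normalization also appear in [5]. Extending a bound from a sphere along rays is a standard use of convexity; see Hjort and Pollard [6] and [8, Lemma 2.10]. Our form of that step is closest to the proof of Theorem 2 in [3], where the rays also start at the true parameter.

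One point about the statement needs care. The proofs in [5] assume that a power of $p$ grows faster than $n$, that is, $\log n=O(\log p)$. It is asserted there, without details, that the theorem persists when this assumption fails. With the hypotheses as printed, that assertion is false. We give a counterexample, and then prove the theorem for arbitrarily slow growth of $p$ under one more condition on the prior. That condition is automatic when $\log n=O(\log p)$.

Section 2 contains the setup, the theorem and its proof. Section 3 treats slowly growing dimension and improper priors. The Taylor estimate is verified in the appendix.

## 2. MAIN RESULTS

For each $n$, let $x_1,\dots,x_n$ be independent observations in $\mathbb R^p$, where $p=p_n\to\infty$, with density
$$f(x;\theta)=\exp[x^T\theta-\psi(\theta)],\qquad \theta\in\Theta, \tag{2.1}$$
relative to a dominating measure. All objects may depend on $n$. The set $\Theta\subset\mathbb R^p$ is open and contains a ball of fixed radius $\varepsilon_0$ about the true parameter $\theta_0$. Probabilities and expectations without a subscript are taken under $\theta_0$, and $\|\cdot\|$ denotes the Euclidean or the operator norm.

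Let $\mu=\psi'(\theta_0)$ be the mean and $F=\psi''(\theta_0)$ the positive definite covariance matrix of an observation, and let $J=F^{1/2}$. With $\bar x$ the sample mean, put
$$\theta_u=\theta_0+n^{-1/2}J^{-1}u,\qquad \Delta_n=\sqrt n\,J^{-1}(\bar x-\mu).$$
Any other standardization by a square root of $F$ applies one orthogonal map to both $u$ and $\Delta_n$, and changes nothing below. Since $E\|\Delta_n\|^2=p$, we have $\|\Delta_n\|^2=O_P(p)$. We write $\varphi$ for the density of $N_p(\Delta_n,I_p)$.

Under $\theta$, let $V=J^{-1}(x_1-E_\theta x_1)$, and define
$$B_{1n}(c)=\sup E_{\theta_u}|a^TV|^3,\qquad B_{2n}(c)=\sup E_{\theta_u}|a^TV|^4,$$
the suprema being over $\|a\|=1$ and $\|u\|^2\le cp$. The prior density $\pi$ is set to zero outside $\Theta$. The hypotheses of [5] are as follows.

**Condition (P).** The prior is proper,
$$-\log\pi(\theta_0)=O(p\log p), \tag{2.2}$$
and, for each $c>0$ and all large $n$,
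$$|\log\pi(\theta)-\log\pi(\theta_0)|\le K_n(c)\|\theta-\theta_0\|\quad\text{whenever}\quad \|\theta-\theta_0\|^2\le \|F^{-1}\|\,cp(\log p)/n. \tag{2.3}$$

**Condition (R).** For each $c>0$:

- (R1) $p^{3/2}(\log p)^{1/2}B_{1n}(0)/\sqrt n\to0$ and $p^2(\log p)B_{2n}(c\log p)/n\to0$;
- (R2) $K_n(c)\sqrt{\|F^{-1}\|\,p(\log p)/n}\to0$;
- (R3) $\operatorname{tr}F$ grows at most polynomially in $p$;
- (R4) $p\|F^{-1}\|/n\to0$ and $\sqrt{p/n}\,B_{1n}(c)\to0$.

Let $\Lambda(u)=\log E\exp(u^T\Delta_n)$. By Hölder's inequality this is a convex function on $\mathbb R^p$, possibly taking the value $+\infty$, and $\Lambda(0)=0$. For $\theta_u\in\Theta$,
$$\Lambda(u)=n[\psi(\theta_u)-\psi(\theta_0)-\mu^T(\theta_u-\theta_0)]. \tag{2.4}$$
The posterior density $\pi_n^*$ of $u$ is therefore proportional to $Z_nw$, where
$$Z_n(u)=\exp[u^T\Delta_n-\Lambda(u)],\qquad w(u)=\pi(\theta_u)/\pi(\theta_0).$$
Integrals with no indicated domain are over $u\in\mathbb R^p$.

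**THEOREM 2.1** (Ghosal [5, Theorem 2.3]). *Assume Conditions* (P) *and* (R), *and let $\log n=O(\log p)$. Then*
$$\int|\pi_n^*-\varphi|\to0\quad\text{in probability}. \tag{2.5}$$

We derive this from a bound for fixed $n$. Given a radius $r>0$, set
$$\kappa=\sup_{\|u\|\le r}|\log w(u)|,\qquad 
\lambda=\frac{rB_{1n}(0)}{6\sqrt n}+\frac{r^2B_{2n}(r^2/p)}{12n}+\frac1{r^2},\qquad 
T=\int_{\|u\|>r}e^{-r\|u\|/4}\,w(u)\,du.$$
The first two terms of $\lambda$ bound the Taylor remainder. The third is added to absorb the tail of $\varphi$.

**THEOREM 2.2.** *Let the prior be proper or improper. Suppose that $\kappa$ and $T$ are finite and that $\lambda\le1/8$. Then, whenever $\|\Delta_n\|\le r/8$,*
$$\frac12\int|\pi_n^*-\varphi|\le \exp[\kappa+2\lambda(p+\|\Delta_n\|^2)]-1+T. \tag{2.6}$$

One lemma is needed. It is Taylor's formula in one variable and is proved in the appendix.

**LEMMA 2.1.** *If $\|u\|\le r$ and the segment from $\theta_0$ to $\theta_u$ lies in $\Theta$, then $|\Lambda(u)-\frac12\|u\|^2|\le\lambda\|u\|^2$.*

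*Proof of Theorem 2.2.* Since $\kappa<\infty$, we have $\theta_u\in\Theta$ for $\|u\|\le r$, so Lemma 2.1 applies throughout this ball. Put $q=\varphi(0)Z_nw$. We claim that, for every $u$,
$$|q(u)-\varphi(u)|\le(e^{\kappa+\lambda\|u\|^2}-1)\,\varphi(u)+e^{-r\|u\|/4}\,w(u)\,1\{\|u\|>r\}. \tag{2.7}$$

If $\|u\|\le r$, then $q(u)/\varphi(u)=w(u)\exp[\frac12\|u\|^2-\Lambda(u)]$. The logarithm of this ratio is at most $\kappa+\lambda\|u\|^2$ in absolute value, and (2.7) follows from $|e^x-1|\le e^{|x|}-1$.

If $\|u\|>r$, then $\lambda\|u\|^2\ge1$, so the first term on the right of (2.7) is at least $\varphi(u)$. Let $v=ru/\|u\|$. As $\log Z_n$ is concave and vanishes at $0$, Lemma 2.1 gives
$$\log Z_n(u)\le\frac{\|u\|}{r}\log Z_n(v)\le\frac{\|u\|}{r}\Big(r\|\Delta_n\|-\frac{r^2}2+\lambda r^2\Big)\le-\frac{r\|u\|}4.$$
Since $\varphi(0)\le1$, the second term is at least $q(u)$. This proves (2.7).

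Completing the square, and using $\lambda\le1/8$, we find
$$\int e^{\lambda\|u\|^2}\varphi(u)\,du=(1-2\lambda)^{-p/2}\exp\Big[\frac{\lambda\|\Delta_n\|^2}{1-2\lambda}\Big]\le\exp[2\lambda(p+\|\Delta_n\|^2)].$$
Integrating (2.7) thus bounds $\int|q-\varphi|$ by the right side of (2.6). Finally, $\pi_n^*=q/\int q$, so
$$\int|\pi_n^*-q|=\Big|1-\int q\Big|\le\int|q-\varphi|,$$
and the triangle inequality gives (2.6). ∎

*Proof of Theorem 2.1.* The prior is proper, so a change of variables gives
$$\int w=\frac{(n^p\det F)^{1/2}}{\pi(\theta_0)}\le\frac{(n\operatorname{tr}F)^{p/2}}{\pi(\theta_0)}. \tag{2.8}$$
By (2.2), (R3) and $\log n=O(\log p)$, this is eventually at most $e^{Ap\log p}$ for a constant $A>0$. Fix $c>4A$ and take $r^2=cp\log p$. Then $T\le e^{-r^2/4}\int w\to0$.

For $\|u\|\le r$ we have $\|\theta_u-\theta_0\|^2\le\|F^{-1}\|r^2/n$, so $\kappa\to0$ by (2.3) and (R2). By (R1) and $p/r^2\to0$, we have $p\lambda\to0$. Since $\|\Delta_n\|^2=O_P(p)$, the bound (2.6) applies with probability tending to one, and its right side tends to zero in probability. ∎

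*Remark 2.1.* Condition (R4) was not used. Its first half serves if one prefers, for convex $\Theta$, to require (2.3) and to take the supremum in $B_{2n}$ only at points of $\Theta$. In that case, restrict the supremum in $\kappa$ likewise and add $\|F^{-1}\|/(n\varepsilon_0^2)$ to $\lambda$, which preserves $p\lambda\to0$. For $\theta_u\in\Theta$, the proof of (2.7) is unchanged. For $\theta_u\notin\Theta$, we have $q(u)=0$ and $\lambda\|u\|^2\ge1$, so (2.7) holds again. Theorem 2.1 is therefore true under this reading as well.

## 3. APPLICATION TO SLOWLY GROWING DIMENSION AND TO IMPROPER PRIORS

The assumption $\log n=O(\log p)$ entered only through the estimate of $T$. We first show that something must replace it. The reason is that (2.3) controls the prior only for $\|u\|^2$ of order $p\log p$, whereas prior mass at $\|u\|^2$ of order $p\log n$ can still dominate the posterior.

**PROPOSITION 3.1.** *Let $p\to\infty$ and $\log n/\log p\to\infty$. In the model $N_p(\theta,I_p)$ with $\theta_0=0$, there are smooth positive prior densities for which* (P) *and* (R) *hold but $\int|\pi_n^*-\varphi|\to2$ in probability.*

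*Proof.* Here $F=I_p$ and $u=\sqrt n\,\theta$. Let $t^2=(p\log n)/18$. Take $\pi=(g+h)/2$, where $g$ is the standard normal density and $h$ is a smooth probability density supported in $\{\theta:t\le\sqrt n\|\theta\|\le2t\}$. Then $-\log\pi(0)=O(p)$. For fixed $c$ and large $n$, the function $h$ vanishes on the ball in (2.3), and there
$$|\log\pi(\theta)-\log\pi(0)|=\|\theta\|^2/2\le\|\theta\|.$$
Thus (P) holds with $K_n(c)=1$. Condition (R) holds because $B_{1n}$ and $B_{2n}$ are constants, $\operatorname{tr}F=p$, and $p^k/n\to0$ for every $k$.

The likelihood is proportional to $\exp[-\frac12\|\sqrt n\,\theta-\Delta_n\|^2]$. Its integral against $g$ is at most $n^{-p/2}$, since $g\le g(0)$. With probability tending to one, $\|\Delta_n\|\le t$, and then its integral against $h$ is at least $e^{-9t^2/2}=n^{-p/4}$. On this event the posterior probability of $\{\|u\|<t\}$ is at most $n^{-p/4}$. By Markov's inequality, $\varphi$ gives the same set probability at least $1-(p+\|\Delta_n\|^2)/t^2$, which tends to one in probability. ∎

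A mild upper bound on the prior removes this obstacle. Put $s=\sqrt{p/\log p}\,\log n$.

**Condition (S).** $\ \sup_{\|u\|\le s}\log w(u)=O(p\log p)$.

Under (P) and (R), Condition (S) holds in each of the following cases.

1. We have $\log n=O(\log p)$. Then $s^2=O(p\log p)$, and (2.3) and (R2) apply.
2. We have $\sup\pi\le e^{O(p\log p)}$, as for independent components with uniformly bounded densities. Then (2.2) applies.
3. The function $w$ is bounded, uniformly in $n$, on the region $\|u\|\le n^{1/4}$ proposed in [5] for the omitted case. Indeed, $B_{1n}(0)\ge1$ and (R1) give $p^3=o(n)$, so that $s\le n^{1/4}$ eventually.

**THEOREM 3.1.** *Under Conditions* (P), (R) *and* (S), *the convergence* (2.5) *holds however slowly $p$ tends to infinity.*

*Proof.* Since $\|u\|\ge p^{-1/2}\sum_j|u_j|$, for $r\ge16\sqrt p$ we have
$$\int_{\|u\|>r}e^{-r\|u\|/4}\,du\le e^{-r^2/8}\int\exp\Big[-\frac{r}{8\sqrt p}\sum_j|u_j|\Big]du=e^{-r^2/8}\Big(\frac{16\sqrt p}{r}\Big)^p\le e^{-r^2/8}. \tag{3.1}$$
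Recall that $p\le n$ eventually. By (S), (2.8), (2.2) and (R3), there is a constant $A$ such that, for large $n$, $w\le e^{Ap\log p}$ on $\|u\|\le s$ and $\int w\le e^{Ap\log n}$. Take $r^2=cp\log p$, so that $rs=\sqrt c\,p\log n$. Splitting the integral $T$ at $\|u\|=s$ gives
$$T\le e^{(A-c/8)p\log p}+e^{(A-\sqrt c/4)p\log n},$$
which tends to zero if $c$ is large enough. The second paragraph of the proof of Theorem 2.1 now applies unchanged. ∎

A smaller radius gives the next result, which contains Theorem 2.1 of Belloni and Chernozhukov [1]. As in that paper, $B_{1n}(0)$ may be replaced by $\sup_{\|a\|=1}|E(a^TV)^3|$, since only this quantity enters the proof of Lemma 2.1.

**THEOREM 3.2.** *Let the prior, possibly improper, satisfy $\sup w\le e^{Ap}$ for a constant $A$. Suppose that $p^{3/2}B_{1n}(0)/\sqrt n\to0$ and that, for each $c>0$,*
$$p^2B_{2n}(c)/n\to0\qquad\text{and}\qquad\sup_{\|u\|^2\le cp}|\log w(u)|\to0.$$
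*Then* (2.5) *holds.*

*Proof.* Take $r^2=cp$ with $c>\max(8A,64^2)$. Then $\kappa\to0$ and $p\lambda\to1/c$, while (3.1) gives $T\le e^{(A-c/8)p}\to0$. With probability at least $1-c^{-1/2}$, we have $\|\Delta_n\|^2\le\sqrt c\,p\le r^2/64$. On this event, the right side of (2.6) is at most $\exp[2(1+\sqrt c)/c]-1+o(1)$. Since $c$ is arbitrarily large, (2.5) follows. ∎

## APPENDIX: PROOF OF THE LEMMA

*Proof of Lemma 2.1.* We use the standard fact that $\psi$ is smooth on $\Theta$ and that its derivatives at $\theta$ are the cumulants of an observation under $\theta$ (Brown [2, Chapter 2]).

Let $k(t)=\Lambda(tu)$ for $0\le t\le1$, and let $m_j(t)=E_{\theta_{tu}}(u^TV)^j$. By (2.4),
$$k(0)=k'(0)=0,\qquad k''(0)=\|u\|^2,\qquad k'''(0)=\frac{m_3(0)}{\sqrt n},\qquad k^{(4)}(t)=\frac{m_4(t)-3m_2(t)^2}{n}.$$
Since $0\le m_2^2\le m_4$, we have $|m_4-3m_2^2|\le2m_4$. Taylor's formula and $\|u\|\le r$ now give
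$$\Big|\Lambda(u)-\frac12\|u\|^2\Big|\le\frac{B_{1n}(0)\|u\|^3}{6\sqrt n}+\frac{B_{2n}(r^2/p)\|u\|^4}{12n}\le\lambda\|u\|^2.\qquad∎$$
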